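# A (9/8 + ε)-Approximation in Quadratic Time for Weighted Correlation Clustering with Triangle Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study weighted correlation clustering on $n$ vertices under probability and triangle inequality constraints. For every fixed $\varepsilon>0$ we give a randomized $(9/8+\varepsilon)$-approximation algorithm that runs in expected $O(n^2)$ time and solves no linear or semidefinite program.

- This improves the factor 1.6 that Ostovari and Zarei (2025) obtain in $O(n^2)$ time. It also improves the best published polynomial-time factor for these instances, which is just below $4/3$.
- It gives the factor $9/8+\varepsilon$ for Clustering Aggregation, improving the factor $1.21+\varepsilon$ of Azgor et al. (2026).

## 1 Introduction

An instance of weighted correlation clustering consists of a set $V$ of $n$ vertices and two nonnegative weights for each member $uv$ of the set $D$ of unordered pairs. A clustering pays the similarity weight $w^+_{uv}$ if it separates $u$ from $v$, and the difference weight $w^-_{uv}$ otherwise. We seek a clustering of least total cost, with any number of clusters, and denote that cost by $\mathrm{OPT}$.

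All instances in this paper satisfy the *probability constraints* $w^+_{uv}+w^-_{uv}=1$ and the *triangle inequality* $w^-_{uw}\le w^-_{uv}+w^-_{vw}$.

The standard application is Clustering Aggregation, also called consensus clustering (Gionis et al., 2007). Given several clusterings of $V$, it asks for one that has the fewest pairwise disagreements with them in total. If $w^-_{uv}$ is the fraction of the inputs that separate $u$ from $v$, and $w^+=1-w^-$, then both constraints hold and the two objectives agree up to scaling.

### 1.1 Related works

Bansal et al. (2004) introduced correlation clustering. For the instances considered here, Ailon et al. (2008) gave a combinatorial 2-approximation by pivoting, and Chawla et al. (2015) obtained 1.5 by rounding a linear program. The closest work to ours is that of Ostovari and Zarei (2025). Their pivoting algorithm QuickCluster runs in $O(n^2)$ time and has expected cost at most $1.6\,\mathrm{OPT}$. They also show that no rounding function of the weights brings their analysis down to 1.55.

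Algorithms for unweighted instances extend to probability weights with arbitrarily small loss, through a reduction of Chawla et al. (2015) that enlarges the instance. In that setting, Cohen-Addad et al. (2024) obtained 1.847 by local search. Rounding the cluster LP gave $1.485+\varepsilon$ (Cao et al., 2024) and $1.3865+\varepsilon$ (García-Soriano and Schohn, 2026). Azizeddin and Kipouridis (2027) reached $4/3-10^{-63}$ with an additional semidefinite program.

Clustering Aggregation is APX-hard (Bonizzoni et al., 2008), so our problem has no PTAS unless P = NP. For this special case Ailon et al. (2008) gave the factor $4/3$. Azgor et al. (2026) improved it to $1.21+\varepsilon$, in expected time linear in $n$.

### 1.2 Our Contributions

We prove the factor $9/8+\varepsilon$ for all instances with probability and triangle inequality constraints (Theorem 4). Table 1 compares it with earlier results.

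| Source | Instances | Factor | Run time |
|---|---|---|---|
| Ostovari and Zarei (2025) | both constraints | 1.6 | $O(n^2)$ |
| Chawla et al. (2015) | both constraints | 1.5 | polynomial, LP |
| Azizeddin and Kipouridis (2027) | probability, by reduction | just below $4/3$ | polynomial, LP and SDP |
| Azgor et al. (2026) | aggregation only | $1.21+\varepsilon$ | expected $O(n)$ |
| **This paper** | both constraints | $\mathbf{1.125+\varepsilon}$ | expected $O(n^2)$ |

*Table 1: Approximation factors, for fixed $\varepsilon$.*

The algorithm gives each pair a budget and removes *several clusters at once* whenever the released budget pays for them. We show that if few such groups exist, then an explicit formula moves the budgets closer to the pair costs of an optimal clustering. The proof rests on inequalities for the weights between two optimal clusters.

Several tools are borrowed. Charging a removed cluster to the budgets of its pairs goes back to Ailon et al. (2008). Alternating between finding cheap clusters and updating prices resembles the cluster LP solver of Cao et al. (2025), and our convergence proof is the usual one for projected gradient steps. The accounting for overlapping weighted sets follows Kleinberg and Tardos (2002). The split into clear and doubtful vertices follows Karpinski and Schudy (2009).

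## 2 Our Clustering Algorithm

Write $d=w^-$, $a=w^+=1-d$ and $s=a-d$, with $d_{vv}=0$. For vertex sets, $a(S,S')=\sum_{u\in S,v\in S'}a_{uv}$, and likewise for $d$ and $s$. Let $n_v=a(v,V)\ge1$ and $x_+=\max\{x,0\}$. We assume $\varepsilon\le1/4$. Hidden constants may depend on $\varepsilon$.

The algorithm keeps a vector $y\in[0,1]^D$, which defines the *budgets*
$$b_{uv}=y_{uv}d_{uv}+(1-y_{uv})a_{uv}=a_{uv}-y_{uv}s_{uv}.$$
It updates $y$ using the following vector $\xi\in[-3,3]^D$, defined pair by pair:
$$\xi=\min\Big\{\frac{9s}{8}+\frac{d}{8(1-y)},\ \ \frac s2+\frac{3}{16(1-y)},\ \ 3\Big\}\quad\text{if } y<1,\qquad \xi=3\quad\text{if } y=1 .$$

A *piece* $G$ is a family of disjoint clusters. We also write $G$ for their union. A pair *touches* a set if it has an endpoint in it. For $G\subseteq R\subseteq V$, consider the pairs within $R$ that touch $G$. Let $b_R(G)$ be their total budget, and let $\mathrm{cost}_R(G)$ be their cost when the clusters of $G$ are output. Define
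$$f_R(G)=(\tfrac98+2\varepsilon)\,b_R(G)-\mathrm{cost}_R(G).$$
Then
$$f_R(G)=\sum_{v\in G}f_R(\{v\})+\sum_{uv\subseteq G}e_{uv},\qquad -3\le e_{uv}\le 2, \tag{1}$$
where $e_{uv}=a_{uv}-(\frac98+2\varepsilon)b_{uv}$, plus $s_{uv}$ if $u$ and $v$ share a cluster. We maximize such functions with the following known result.

**Theorem 1** (Mathieu and Schudy, 2008; see Karpinski and Schudy, 2009, Theorems 7 and 22). *Fix $\eta>0$ and a finite domain. Suppose that an objective in $N$ variables is a sum of one term in $[-1,1]$ for each pair of variables and one term in $[-N,N]$ for each variable. In $O(N^2)$ time one can find an assignment that, with probability at least $1/2$, is within $\eta N^2$ of the maximum.*

The algorithm has three layers. Its constants $k,\Lambda,\vartheta,\eta,J,I',I$ are fixed in the analysis.

> **Peel$(V,y)$.** Set $R=V$. To *remove* a piece is to output its clusters and delete them from $R$. At the start and after every removal, remove singletons with $f_R(\{v\})>0$ until none is left.
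>
> Make each $p\in V$ a pivot independently with probability $1/n_p$. For each pivot $p$, whether or not it is still in $R$, perform both steps below.
>
> **Step A.** Let $Y=\{v\in V:s_{pv}>0\}$ and
> $$Z=\{v\in Y: d(v,Y)+a(v,V\setminus Y)\le |Y|/4\},\qquad W=\{v\in V\setminus Z: a(v,Y)\ge|Y|/4\}.$$
> If $|W|\le|Y|$, form one cluster from $Z\cap R$ and every $v\in W\cap R$ whose addition alone to $Z\cap R$ increases $f_R$. Remove this cluster if its value $f_R$ is positive.
>
> **Step B.** Let $L=\{v\in V:n_v\le\Lambda n_p\}$ and $U=\{v\in L:a_{pv}\ge1/4\}$. Repeat $\Lambda$ times: add to $U$ all $v\in L$ with $a(v,U)\ge n_p/\Lambda$.
> Then use Theorem 1 to maximize $f_R$, within additive error $n_p^2/\Lambda$, over pieces in $U\cap R$ with at most $k$ clusters. While the piece found has value at least $n_p^2/\Lambda$, remove it and maximize again.

> **Round$(V)$.** Set $y_{uv}=1$ if $s_{uv}>0$ and $y_{uv}=0$ otherwise. Call $uv$ *free* if $\vartheta\le d_{uv}\le1-\vartheta$. Pick $j\in\{0,\dots,J\}$ uniformly and repeat $j$ times:
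> 1. Simulate Peel$(V,y)$. Let $s'$ equal $s$ on the pairs touching the removed vertices, and $0$ elsewhere.
> 2. Pick $h$ uniformly from $\{-s,\,-\xi,\,s'\}$. On the free pairs, replace $y$ by $y+\eta h$, clipped to $[0,1]$.
>
> Return the clusters of a new run of Peel$(V,y)$.

> **PeelCluster$(V)$.** Make $I$ independent trials. In each, pick $i\in\{0,\dots,I'\}$ uniformly, apply Round $i$ times to the vertices not yet clustered, and cluster the rest with QuickCluster. Return the cheapest of these clusterings and one run of QuickCluster$(V)$.

For the analysis, fix an optimal clustering $\mathcal C$. Let $y^*$ be the indicator vector of the pairs that it joins. The budgets defined by $y^*$ are exactly the pair costs of $\mathcal C$. Splitting off a part of a cluster, or moving it to another cluster, cannot lower the cost. So for distinct $K,K'\in\mathcal C$ and $S\subseteq K$,
$$s(S,K\setminus S)\ge0\qquad\text{and}\qquad s(S,K\setminus S)\ge s(S,K'). \tag{2}$$
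In particular, $a(v,K)\ge|K|/2$ for $v\in K$.

Let $k$ and $\delta>0$ be absolute constants. A piece $G\subseteq\mathcal C$ with $N$ vertices is *regular* if:

- (R1) it has at most $k$ clusters, each of size at least $\delta N$;
- (R2) $a(S,G\setminus S)\ge\delta N\min\{|S|,|G\setminus S|\}$ for every set $S$ of its vertices;
- (R3) it is a single cluster, or $\mathrm{cost}_V(G)\ge\delta N^2$.

Put $\mathrm{gain}(G)=\frac98b_V(G)-\mathrm{cost}_V(G)$. For a run of Peel, let $B$ be the budget of the pairs touching the removed vertices. Let $B_G$ be the budget of those among them that also touch $G$.

**Lemma 2.** *For a suitable $\Lambda$, Peel takes expected $O(n^2)$ time, and the pairs touching its clusters cost at most $(\frac98+2\varepsilon)B$. Moreover, there is $p_1=p_1(\varepsilon)\in(0,1)$ such that every regular piece satisfies*
$$E[B_G]\ge p_1\big(\mathrm{gain}(G)+\varepsilon b_V(G)\big).$$

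*Proof.* The cost bound holds because every removed piece has positive value. Once the singletons are exhausted, (1) gives
$$f_R(G')\le|G'|^2\quad\text{for every piece }G'\subseteq R. \tag{3}$$

Maintaining the values $f_R(\{v\})$ takes $O(n)$ time per removed vertex. For a pivot $p$ we have $|Y|\le2n_p$. Initially $|U|\le4n_p$, and each expansion multiplies $|U|$ by at most $1+\Lambda^2$. By (3), each removal in Step B deletes at least $n_p/\sqrt\Lambda$ vertices of $U$, so that step makes $O(1)$ calls to Theorem 1. Their one-variable terms lie in $[-\Lambda n_p,0]$, so after scaling and padding each call has $O(n_p)$ variables. Thus a pivot takes $O(n\,n_p)$ time, and the expected total is $O(n^2)$.

Now fix a regular piece $G$ with $N$ vertices, and write $\beta=b_V(G)$. We may assume $\mathrm{gain}(G)+\varepsilon\beta>0$, which implies $\mathrm{cost}_V(G)<2\beta$. At all times,
$$f_R(G\cap R)\ge\mathrm{gain}(G)+2\varepsilon\beta-2B_G.$$
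It therefore suffices to show that, with probability $\Omega(1)$, at some moment
$$f_R(G\cap R)<\varepsilon\beta. \tag{4}$$
This follows from (3) if $\beta>N^2/\varepsilon$, so assume $\beta\le N^2/\varepsilon$.

Call $p\in G$ *typical* if its pairs cost at most $8\beta/N$ in $\mathcal C$. At least half of $G$ is typical, and a typical $p$ has $\delta N/2\le n_p\le(1+8/\varepsilon)N$. So with probability $\Omega(1)$ some typical $p$ is a pivot. Let $\varepsilon_1$ be sufficiently small in terms of $\varepsilon$ and $\delta$.

*Case 1: $\beta<\varepsilon_1N^2$.* By (R3), $G$ is a single cluster $K$. Each vertex of $Y\triangle K$ forms a pair of cost at least $1/2$ with $p$. Hence $|Y\triangle K|\le16\beta/N\le16\varepsilon_1N$.

A vertex of $Z\setminus K$ would pay at least $\frac34|Y|-|Y\triangle K|$ in $\mathcal C$, and at most $\frac14|Y|+|Y\triangle K|$ after moving into $K$. So $Z\subseteq K$. Also $K\subseteq Z\cup W$, since $a(v,K)\ge N/2$ on $K$.

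A vertex of $W\setminus(Y\triangle K)$ pays at least $N/8$ on its pairs that touch $K$. Therefore $|W|\le48\beta/N$, which gives $|W|\le|Y|$ and $3|W|^2<\varepsilon\beta$. By (1), the cluster formed in Step A has value at least $f_R(K\cap R)-3|W|^2$. Either (4) already holds, or this cluster is removed. In the latter case $K\cap R\subseteq W$ afterwards, and (3) gives (4).

*Case 2: $\beta\ge\varepsilon_1N^2$.* Put $\varepsilon_2=\varepsilon\varepsilon_1/6$ and take $\Lambda$ large. The hidden constants in this paragraph do not depend on $\Lambda$. Since $\sum_{v\in G}n_v\le N^2+4\beta$, we have $|G\setminus L|=O(N/\Lambda)$. At least a third of the cluster of $p$ has $a_{pv}\ge1/4$, so initially $|G\cap U|\ge\varepsilon_2N$. While $|G\setminus U|>\varepsilon_2N$, (R2) gives $a(G\cap U,G\setminus U)\ge\delta\varepsilon_2N^2$. The vertices that the next expansion does not add account for $O(N^2/\Lambda)$ of this sum. So it adds at least $\delta\varepsilon_2N/2$ vertices of $G$, and finally $|G\setminus U|\le\varepsilon_2N$.

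With probability $\Omega(1)$, all calls to Theorem 1 for $p$ are accurate. Then, when Step B stops, (1) gives
$$f_R(G\cap R)\le f_R(G\cap R\cap U)+2\varepsilon_2N^2<2n_p^2/\Lambda+2\varepsilon_2N^2<\varepsilon\beta.\qquad\square$$

**Theorem 3.** *For suitable constants, PeelCluster runs in expected $O(n^2)$ time and has expected cost at most $(\frac98+C\varepsilon)\mathrm{OPT}$, with $C$ absolute, provided that every optimal clustering of every instance satisfies these two conditions.*

1. *For $0<\vartheta\le1/4$, at most $8\vartheta\,\mathrm{OPT}$ pairs are either separated with $d<\vartheta$ or joined with $a<\vartheta$.*
2. *For every $y\in[0,1]^D$ there are weights $\omega_G\ge0$ on the regular pieces, covering each vertex with total weight in $[\frac49,1]$, such that*
$$\sum_G\omega_G\,\mathrm{gain}(G)+\langle\xi,\,y-y^*\rangle\ge0. \tag{5}$$

*Proof.* The time bound follows from Lemma 2. If $\mathrm{OPT}=0$, QuickCluster is optimal, so let $\mathrm{OPT}>0$. Put
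$$\delta_1=p_1\varepsilon/36,\quad\rho=\varepsilon\delta_1,\quad\vartheta=\rho/48,\quad\eta=\rho\vartheta/18,\quad J=\lceil2/(\eta\rho\vartheta)\rceil .$$
There are at most $\mathrm{OPT}/\vartheta$ free pairs. By condition 1, $y$ and $y^*$ differ on at most $8\vartheta\,\mathrm{OPT}$ other pairs. So the total budget $b(D)$ is always $O(\mathrm{OPT})$.

Call $h\in[-3,3]^D$ *useful* if $\langle h,y^*-y\rangle\ge\rho\,\mathrm{OPT}$. The free pairs then contribute at least $\rho\,\mathrm{OPT}/2$ to this product. An update with a useful $h$ decreases the squared distance from $y$ to $y^*$ on the free pairs by at least
$$\eta\rho\,\mathrm{OPT}-9\eta^2\mathrm{OPT}/\vartheta=\eta\rho\,\mathrm{OPT}/2.$$
Hence at most $J$ consecutive updates can be useful.

For a run of Peel, let $c^*$ be the cost in $\mathcal C$ of the pairs touching the removed vertices. Call the run *good* if $B\ge\delta_1\mathrm{OPT}$ and $c^*\ge(1-\varepsilon)B$. Every iterate $y$ falls under one of three cases.

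- If $b(D)<\mathrm{OPT}/2$, then $-s$ is useful, because $\langle-s,y^*-y\rangle=\mathrm{OPT}-b(D)$.
- If $\langle\xi,y-y^*\rangle>\varepsilon\,\mathrm{OPT}/9$, then $-\xi$ is useful.
- Otherwise, Lemma 2 and condition 2 give
$$2E[B]\ge\sum_G\omega_GE[B_G]\ge p_1\big(\tfrac49\varepsilon\,b(D)-\tfrac19\varepsilon\,\mathrm{OPT}\big)\ge4\delta_1\mathrm{OPT}.$$
Since $B=O(\mathrm{OPT})$, we have $B\ge\delta_1\mathrm{OPT}$ with probability $\Omega(1)$. If such a run is not good, then $\langle s',y^*-y\rangle=B-c^*>\rho\,\mathrm{OPT}$, so $s'$ is useful.

Thus at every iterate, either Peel is good with probability $\Omega(1)$, or the next update is useful with probability $\Omega(1)$. With probability $\Omega(1)$ an iterate of the first kind appears within $J$ updates, and the random index $j$ selects it. So Round returns a good run with probability $\Omega(1)$.

A good run pays at most $(\frac98+2\varepsilon)c^*/(1-\varepsilon)$. The remaining instance has optimum at most $\mathrm{OPT}-c^*\le(1-\delta_1/2)\mathrm{OPT}$. After at most $I'=\lceil(2/\delta_1)\ln(1/\varepsilon)\rceil$ good rounds, the remaining optimum is at most $\varepsilon\,\mathrm{OPT}$, and the values $c^*$ sum to at most $\mathrm{OPT}$. By Markov's inequality for QuickCluster, a trial therefore costs at most
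$$\Big(\frac{9/8+2\varepsilon}{1-\varepsilon}+3.2\,\varepsilon\Big)\mathrm{OPT}$$
with probability $\Omega(1)$. Choose $I$ so that all trials miss this bound with probability at most $\varepsilon$. The independent run of QuickCluster limits the contribution of that event to $1.6\,\varepsilon\,\mathrm{OPT}$. $\square$

Lemmas 6 and 9 below establish the two conditions. Rescaling $\varepsilon$ gives the main result.

**Theorem 4.** *For every fixed $\varepsilon>0$, weighted correlation clustering with probability and triangle inequality constraints has a randomized algorithm with expected cost at most $(9/8+\varepsilon)\mathrm{OPT}$ and expected running time $O(n^2)$.*

## 3 A Lower Bound for the Gain

We first bound the weights between two optimal clusters, and then construct the pieces required in (5).

Call a function $g$ on $K\in\mathcal C$ *smooth* if $|g(u)-g(v)|\le2d_{uv}=1-s_{uv}$. By the triangle inequality, $u\mapsto s_{uw}$ is smooth for every $w$. Let $\bar g$ be the mean of $g$, and let $S\subseteq K$ have size $x|K|$. Summing $g(u)-g(v)$ over $u\in S$ and $v\in K\setminus S$ gives
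$$E_{u\in K}[1_S(u)g(u)]\le x(\bar g+1-x)-s(S,K\setminus S)/|K|^2. \tag{6}$$
Let $g^\downarrow$ be the nonincreasing rearrangement of $g$ on $[0,1]$. By (2) and (6),
$$\int_0^xg^\downarrow\le x(\bar g+1-x)\qquad(0\le x\le1). \tag{7}$$
This holds between multiples of $1/|K|$ too, because there the left side is linear and the right side is concave.

We use the classical *majorization* inequality (Marshall et al., 2011). Suppose that $\hat g$ is nonincreasing and $\int_0^xg^\downarrow\le\int_0^x\hat g$ for all $x$. Then $\int_0^1\Psi(g^\downarrow)\le\int_0^1\Psi(\hat g)$ for every convex nondecreasing $\Psi$. If equality holds at $x=1$, the conclusion holds for every convex $\Psi$.

Fix distinct $K,K'\in\mathcal C$ with $|K'|\le|K|$. For $v$ in either cluster, let $m_v\ge0$ be the mean of $1+s_{uv}$ over $u$ in the other cluster. The function $m$ is smooth on each cluster. On both it has the same mean $M=E[2a]$, and $M\le1$ by (2). Here and below, expectations of pair quantities are over $K\times K'$.

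**Lemma 5.** *We have $m_w\le1+M/2$ for $w\in K'$. Moreover, every continuous convex $\Psi$ on $[-1,1]$ that vanishes on $[-1,0]$ satisfies*
$$E[\Psi(s)]\le\frac12\Big(M+\frac{M^3}{12}\Big)\int_0^1\Psi .$$

*Proof.* Put $\zeta=|K|/(|K|+|K'|)$ and $\zeta'=1-\zeta\le1/2$. For $S\subseteq K'$ of size $x|K'|$, (2) and (6) give
$$E_{K'}[1_S(m-1)]\le x(M-x)-(\zeta/\zeta')\,E_{K'}[1_S(m-1)].$$
Hence $\int_0^xm^\downarrow\le x+\zeta'x(M-x)$ on $K'$, and letting $x\to0$ proves the first claim.

These integrals are also at most $M$. So $m$ is majorized by the function equal to $1+\zeta'(M-2t)$ for $t\le M$ and to $0$ afterwards. Thus $E_{K'}[m^2]\le M+\zeta'^2M^3/3$. Likewise $E_K[m^2]\le M+\zeta^2M^3/3$. For the mixture $E^*=\zeta E_{K'}+\zeta'E_K$ we obtain
$$E^*[m^2]\le M+\zeta\zeta'M^3/3\le M+M^3/12 .$$

Fix $\theta\in[0,1]$. For each vertex $v$, let $S_v$ be the set of $u$ in the other cluster with $s_{uv}>\theta$, and let $x_v$ be its relative size. For $w\in K'$, (2) gives $s(S_w,K\setminus S_w)\ge\theta\,s(S_w,K')$. Apply (6) to $u\mapsto s_{uw}$ and $S_w$, and average over $w$:
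$$E[(s-\theta)_+]\le E_{K'}[x(m-\theta-x)]-\theta\,(\zeta'/\zeta)\,E_K[x(m-1)].$$
The same inequality holds with the clusters exchanged. Adding the two with weights $\zeta$ and $\zeta'$ yields
$$E[(s-\theta)_+]\le E^*\big[x\big((1-\theta)m-x\big)\big]\le\tfrac14(1-\theta)^2E^*[m^2].$$
This proves the claim for $\Psi(s)=(s-\theta)_+$. Every admissible $\Psi$ is a nonnegative mixture of these functions. $\square$

**Lemma 6.** *Condition 1 of Theorem 3 holds.*

*Proof.* Apply Lemma 5 with $\Psi(s)=(s-1+4\vartheta)_+$. It shows that at most $\frac{13}3\vartheta\,a(K,K')$ pairs of $K\times K'$ have $d<\vartheta$.

Next let $w\in K$, and suppose that a fraction $x>0$ of the vertices $u\in K$ have $a_{uw}<\vartheta$. Put $\sigma=s(w,K)/|K|\ge0$. Inequality (7) for $u\mapsto-s_{uw}$ gives $x+\sigma\le2\vartheta$. Hence $d(w,K)=(1-\sigma)|K|/2\ge|K|/4$, and $x|K|\le8\vartheta\,d(w,K)$. Summing both bounds over all clusters proves the lemma. $\square$

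For $T\in[\frac49,1]$ define
$$\Psi_T(s)=\Big(\sqrt{9Ts/8}-\tfrac14\sqrt{1-s}\Big)_+^2\quad\text{for } s>0,\qquad\Psi_T(s)=0\quad\text{for } s\le0.$$
We will use the identity
$$\sup_{0\le y<1}\Big(\alpha y-\frac{\alpha'y}{1-y}\Big)=\big(\sqrt{\alpha_+}-\sqrt{\alpha'}\big)_+^2\qquad(\alpha'\ge0). \tag{8}$$
It expresses $\Psi_T$ as a supremum of affine functions of $s$, so $\Psi_T$ is convex.

**Lemma 7.** *For some $(T,\varphi)\in\{(1,0),\ (\frac35,0.005),\ (\frac49,0.009)\}$,*
$$E[\Psi_T(s)]+\varphi\le(1+T)M/16 .$$

*Proof.* Suppose $M\ge1/2$. The function $\Psi_{4/9}$ vanishes for $s\le1/9$. For larger $s$ it equals $\frac s2+\frac{1-s}{16}-\sqrt{s(1-s)/8}$. Therefore
$$\int_0^1\Psi_{4/9}\le\frac9{32}-\frac{\pi}{16\sqrt2}-\int_0^{1/9}\Big(\frac s2+\frac{1-s}{16}-\sqrt{s/8}\Big)ds<0.1415 .$$
By Lemma 5 it suffices to check that $\frac{13}{144}M-0.07075\,(M+M^3/12)\ge0.009$. The left side is concave, and it exceeds $0.00902$ at $M=1/2$ and $0.0136$ at $M=1$.

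For $M<1/2$ a sharper use of (7) is needed. That case is proved in Appendix A. $\square$

Put $F=a-\frac98b=\frac98ys-\frac18a$. A pair separated by $\mathcal C$ contributes $-F$ to the gain of each piece that it touches. Let $\bar F=E[F]\le1$ and $\bar X=E[y\xi]$.

**Lemma 8.** *We have $\bar X\ge\frac89\bar F$. For $(T,\varphi)$ as in Lemma 7, we also have $\bar X\ge(1+T)\bar F+\varphi$.*

*Proof.* We check two pointwise inequalities against each of the three expressions that define $\xi$. Both are clear for the expression $3$.

The first inequality is $y\xi\ge ys-a/9=\frac89F$. The first expression gives $y\xi\ge ys+ya/8$. Since $y/(1-y)\ge4y^2$, the second gives
$$ys-y\xi\le ys/2-3y^2/4\le s_+^2/12\le a/9.$$

The second inequality is $\frac98(1+T)ys-y\xi\le\Psi_T(s)$. It is clear for $s\le0$, and for the first expression it is (8). For the second expression, put $A=9T/8\ge1/2$. By (8) the left side is at most $\big(\sqrt{(A+5/8)s}-\sqrt3/4\big)_+^2$. This is at most $\Psi_T(s)$, because
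$$\big(\sqrt{A+5/8}-\sqrt A\big)\sqrt s+\tfrac14\sqrt{1-s}\le\sqrt{s/8}+\tfrac14\sqrt{1-s}\le\sqrt3/4$$
by Cauchy–Schwarz. Averaging gives $\bar X\ge(1+T)(\bar F+M/16)-E[\Psi_T(s)]$, and Lemma 7 finishes the proof. $\square$

If every piece were a single cluster of weight 1, each separated pair would be charged twice, and we would need $\bar X\ge2\bar F$. We cover any deficit in two ways. A cluster with few deficits shares pieces with its neighbors. A cluster with many deficits has its weight lowered to $4/9$.

**Lemma 9.** *Condition 2 of Theorem 3 holds for some absolute constants $k$ and $\delta$.*

*Proof.* Let $\gamma=3/32$.

*Demands.* Call a pair of clusters *deficient* if $\bar X<2\bar F$. By Lemma 8, it then has $T\ne1$ and $\bar F>\varphi/(1-T)\ge1/80$. Let $r=|K'|/|K|\le1$. A deficient pair places *demands* $q_{KK'}$ on $K$ and $q_{K'K}$ on $K'$.

- If $\gamma r\le\varphi$, the pair is *skewed*. Set $q_{K'K}=1$ and $q_{KK'}=0$.
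- Otherwise the pair is *balanced*, and $r>1/19$. With $F(K,K')=\bar F|K||K'|$, set
$$q_{KK'}=\min\Big\{\frac49,\ \frac59\cdot\frac{F(K,K')}{F(K,K')+\gamma|K|^2}\Big\},$$
and define $q_{K'K}$ symmetrically.

We claim that every balanced pair satisfies
$$(1-T-q_{KK'}-q_{K'K})\bar F\le\varphi-10^{-5}. \tag{9}$$
First suppose that the larger demand $q_{K'K}$ is below $4/9$. With $u=\bar F/\gamma$,
$$q_{KK'}+q_{K'K}=\frac59\Big(1+\frac{u^2-1}{u^2+1+u(r+1/r)}\Big)\ge\frac59\min\Big\{1,\frac{2u}{1+u}\Big\}.$$
So the left side of (9) is at most
$$\max_{x\ge0}\Big((1-T)x-\frac{10x^2}{9(x+\gamma)}\Big)=\gamma\Big(\sqrt{10/9}-\sqrt{T+1/9}\Big)^2.$$
This is $1/240$ for $T=3/5$ and less than $0.00894$ for $T=4/9$.

Now suppose $q_{K'K}=4/9$. For $T=3/5$ the left side of (9) is negative. For $T=4/9$ we have $\gamma/r<\gamma^2/\varphi<1$, so $q_{KK'}\ge\min\{\frac49,\frac59\bar F/(1+\bar F)\}$. The left side of (9) is then at most $\bar F(1-4\bar F)_+/9\le1/144$. This proves the claim.

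Call a cluster *heavy* if its total demand is at least 1, and *light* otherwise. Set $\lambda_K=4/9$ for heavy clusters and $\lambda_K=1$ for light ones. Let $H$ be the graph on $\mathcal C$ whose edges are the balanced pairs in which both total demands are at most 200. Balanced demands are bounded below by an absolute constant, so $H$ has bounded degree.

*Pieces.* We define a measure $\mu_K$ on $\mathcal C$ of total mass $\lambda_K$. For heavy $K$, all its mass is at $K$. For light $K$, it is the distribution of the endpoint of the following walk in $H$, started at $K$.

Choose a step limit uniformly from $\{1,\dots,\ell\}$, where $\ell=10^6$. At a light cluster $P$ entered from $P^-$, move to each neighbor $P^+\ne P^-$ with probability $q_{PP^+}/(1-q_{PP^-})$, and stop with the remaining probability. In the first step the denominator is 1. The walk also stops at a heavy cluster or at the step limit.

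Consider an edge $KK'$ of $H$, now in either size order, and let $q=q_{KK'}$ and $q'=q_{K'K}$. If $K$ is light and $K'$ is heavy, both measures have mass at least $q$ at $K'$.

If both are light, let $\nu$ be the endpoint distribution of a walk that starts at $K'$ as if entered from $K$. Define $\nu'$ symmetrically. Shifting the step limit by one changes its distribution by $1/\ell$ in total variation. Conditioning on the first step therefore shows that $\mu_K$ and $\mu_{K'}$ are within $1/\ell$ of
$$q\nu+(1-q)\nu'\qquad\text{and}\qquad(1-q')\nu+q'\nu',$$
respectively. Since $q+q'\le1$, the measure $\min\{\mu_K,\mu_{K'}\}$ has mass at least $q+q'-2/\ell$.

For each $P\in\mathcal C$ and $t\in(0,1)$, take the connected components of the subgraph of $H$ induced by $\{K:\mu_K(P)\ge t\}$ as pieces, with weight $dt$. Each cluster $K$ is then covered with total weight $\lambda_K$.

Let $o_{KK'}$ be the total weight of the pieces containing both $K$ and $K'$. It is zero for two heavy clusters. On an edge of $H$ it equals the mass of $\min\{\mu_K,\mu_{K'}\}$. So on an edge it is at least the sum of the demands on the light endpoints, minus $2/\ell$.

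*Regularity.* A piece lies within distance $\ell$ of $P$ in $H$, so it has boundedly many clusters. It is connected, and adjacent clusters differ in size by a factor of at most 19. So each cluster has at least $\delta'N$ vertices for an absolute $\delta'>0$, which gives (R1). Adjacent clusters satisfy $a(K,K')\ge F(K,K')\ge|K||K'|/80$, which gives (R3).

For (R2), let $z=\sum_{K\in G}\min\{|K\cap S|,|K\setminus S|\}$. By (2), $a(S,G\setminus S)\ge\delta'Nz/4$. This suffices if $z\ge\delta'N/400$, or if all clusters have their majority on the same side of the cut. Otherwise two adjacent clusters have majorities on opposite sides. These majorities contribute at least $(\frac1{80}-\frac2{400})|K||K'|$, which also suffices.

*Inequality (5).* A pair inside $K$ contributes
$$\lambda_K\big(\tfrac98(1-y)s+\tfrac18d\big)-(1-y)\xi$$
to the left side of (5). By the definition of $\xi$, this is at least $0$ if $K$ is light, and at least $-3/16$ if $K$ is heavy. So a heavy cluster loses at most $\gamma|K|^2$. Charge this loss to its deficient pairs in proportion to their demands on it. The charge to the pair $KK'$ is at most $\gamma|K|^2q_{KK'}$.

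Before charges, the pairs in $K\times K'$ contribute $|K||K'|(\bar X-\tau\bar F)$, where
$$\tau=\lambda_K+\lambda_{K'}-o_{KK'}\in[\tfrac89,2].$$
We show that this contribution covers the charges.

- *The pair is not deficient.* There is no charge. We have $\bar X\ge\tau\bar F$, since this holds for $\tau=8/9$ and for $\tau=2$.
- *The pair is skewed.* Its smaller cluster is heavy, so $\tau\le13/9\le1+T$. The charge is at most $\gamma r|K||K'|\le\varphi|K||K'|$, and Lemma 8 covers it.
- *The pair is an edge of $H$.* Write $2-\tau=(1-\lambda_K)+(1-\lambda_{K'})+o_{KK'}$. For a heavy endpoint $K$, the definition of its demand gives
$$\tfrac59F(K,K')-\gamma|K|^2q_{KK'}\ge q_{KK'}F(K,K'). \tag{10}$$
Light endpoints supply their demands through $o_{KK'}$. So the net contribution, divided by $|K||K'|$, is at least
$$\bar X-2\bar F+(q_{KK'}+q_{K'K})\bar F-2/\ell .$$
This is nonnegative by Lemma 8 and (9).
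- *The pair is balanced but not an edge of $H$.* One endpoint has total demand above 200. It lowers $\tau$ from 2 to $13/9$, and its charge is at most $\gamma\cdot\frac49\cdot\frac{19}{200}|K||K'|<\varphi|K||K'|$. If the other endpoint is heavy, its own reduction of $\tau$ covers its charge, by (10). Lemma 8 again suffices.

Summing over all pairs of clusters proves (5). $\square$

## 4 Conclusion

Weighted correlation clustering with probability and triangle inequality constraints, and hence Clustering Aggregation, can be approximated within $9/8+\varepsilon$ in expected time linear in the number of weights. The constant in the running time is very large, so the algorithm does not replace pivoting in practice. The proof relies on the triangle inequality and gives no improvement under probability constraints alone. We do not know whether $9/8$ is tight for this method.

## A Appendix: The remaining case in the proof of Lemma 7

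Let $M<1/2$. We bound $\Psi_T$ in terms of $s_+^2$, and then bound $E[s_+^2]$.

**Quadratic bounds.** For all $s\in[-1,1]$,
$$\Psi_1(s)\le1.6\,s_+^2,\qquad\Psi_{3/5}(s)\le\tfrac{27}{40}s_+^2,\qquad\Psi_{4/9}(s)\le\tfrac37s_+^2+\tfrac12\big(s-\tfrac67\big)_+. \tag{11}$$
To see this, let $s>0$, $A=9T/8$ and $u=\sqrt{(1-s)/s}$. Then
$$\Psi_T(s)/s^2=(\sqrt A-u/4)_+^2(1+u^2).$$
Where this is positive, its derivative in $u$ has the sign of $-(2u^2-4\sqrt A\,u+1)$. So its maximum is either the value $A$ at $u=0$ or the value at $u=\sqrt A+\sqrt{A-1/2}$. The latter is below $1.583$ for $A=9/8$ and below $0.665$ for $A=27/40$. This gives the first two bounds.

For $A=1/2$ the ratio is nondecreasing in $s$, and it is below $3/7$ at $s=6/7$. On $[\frac67,1]$ the function $\Psi_{4/9}(s)-\frac37s^2$ is convex, and it equals $1/14$ at $s=1$. This gives the third bound.

**One vertex of $K'$.** Fix $w\in K'$ and write $m=m_w$. Lemma 5 gives $m\le5/4$. Let $\sigma$ be the nonincreasing rearrangement of $u\mapsto s_{uw}$ on $K$, and let $S(x)=\int_0^x\sigma$. The function $S$ is concave, with $S(1)=m-1$, and $S(x)\le x(m-x)$ by (7). Define
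$$z=z_w=1+\tfrac52S(\tfrac25),\qquad P=P_w=\int_0^{2/5}\sigma_+,\qquad\nu=\nu_w=\Big(6\int_0^1\sigma_+^2\Big)^{1/3}.$$
Thus $z$ is the mean of the largest two fifths of the values $1+s_{uw}$. In particular, $m\le z\le5m/2$. We claim that
$$\nu\le m,\qquad\nu^3/6\le\min\{1,m\}\,P,\qquad\nu\le5z/7. \tag{12}$$

The first bound follows from the majorization of $\sigma$ by $m-2t$. The same majorization gives $\sigma\le c:=\min\{1,m\}$ and $\int_0^1\sigma_+\le m^2/4\le2c/5$.

Let $\tau=\sigma(2/5)$. The second bound is clear if $\tau\le0$. If $\tau>0$, use $\sigma^2\le(c+\tau)\sigma-c\tau$ on $[0,\frac25]$, and $\sigma_+^2\le\tau\sigma_+$ elsewhere. This gives
$$\int_0^1\sigma_+^2\le cP+\tau\Big(\int_0^1\sigma_+-\frac{2c}5\Big)\le cP.$$

For the third bound, note that $(5/7)^3>0.364$. If $\tau>0$, then
$$\nu^3\le6P=\tfrac{12}5(z-1)\le\tfrac{16}{45}z^3.$$
If $\tau\le0$, put $x_1=\frac23(z-m)\in[0,\frac25]$. When $x_1>m/2$ we have $\nu\le m<4z/7$, so assume $x_1\le m/2$. Then $x_1\le2z/7$.

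The line through $(\frac25,S(\frac25))$ and $(1,S(1))$ has nonpositive slope and passes through $(x_1,x_1(m-x_1))$. By concavity it lies above $S$ on $[0,\frac25]$, and $S$ is nonincreasing afterwards. Hence $S(x)\le x_1(m-x_1)$ for all $x\ge x_1$. Majorization by $(m-2t)1_{t\le x_1}$ now gives
$$\nu^3\le6x_1\big(z-\tfrac52x_1\big)^2+2x_1^3.$$
On $[0,2z/7]$ the right side is largest at $x_1=2(10-\sqrt{21})z/79$, where it is at most $0.361z^3$. This proves (12).

**Averaging over $K'$.** The function $w\mapsto z_w$ is smooth, being a maximum of averages of smooth functions. Its mean satisfies $\bar z\le5M/2\le5/4$.

Suppose first that $\bar z\le0.19$. For $w\in K'$, choose $\chi:K\to[0,1]$ of mean $x\le2/5$ with $E_u[\chi(u)s_{uw}]=P_w$. For every $w'\in K'$, the triangle inequality gives
$$\tfrac25z_{w'}\ge E_u[\chi(u)(1+s_{uw'})]\ge P_w+x\,s_{ww'} .$$
Averaging over $w'$ and using $s(w,K')\ge0$ yields $P_w\le\frac25\bar z\le0.076$. By (11) and (12),
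$$E[\Psi_1(s)]\le1.6\cdot0.076\,M\le M/8.$$
So Lemma 7 holds with $T=1$.

Now let $\bar z\ge0.19$, and fix $\alpha\ge0$. We know that $m\ge\max\{\nu,\frac25z\}$ and $\nu\le\frac57z$. As a function of $\nu$, the expression $\nu^3-\alpha\max\{\nu,\frac25z\}$ is increasing up to $\frac25z$ and convex afterwards. Hence
$$\nu^3-\alpha m\le g_\alpha(z):=\max_{c\in\{2/5,\,5/7\}}\big(c^3z^3-\alpha cz\big).$$
The function $g_\alpha$ is convex on $[0,\infty)$ and vanishes at $0$. Explicitly,
$$g_\alpha(z)=0.064z^3-0.4\alpha z+\big((\tfrac57)^3-(\tfrac25)^3\big)\,z\,\big(z^2-\tfrac{1225}{1171}\alpha\big)_+ .$$

By (7) and $z\ge0$, the function $w\mapsto z_w$ is majorized, with equal means, by $(1+\bar z-2t)1_{t\le\bar z}$ on $[0,1]$. Therefore
$$6E[s_+^2]\le\alpha M+\frac12\int_{|1-\bar z|}^{1+\bar z}g_\alpha\le\alpha M+\Gamma_\alpha(\bar z),$$
where
$$\Gamma_\alpha(x)=0.064(x+x^3)-0.4\alpha x+0.0376\big((1+x)^2-1.046\alpha\big)_+^2 .$$
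Since $\Gamma_\alpha$ is convex for $x\ge0$, it suffices to evaluate it at the endpoints of the three intervals in Table 2.

| Range of $\bar z$ | $\alpha$ | $\Gamma_\alpha$ at left end | $\Gamma_\alpha$ at right end |
|---|---|---|---|
| $[0.19,\ 0.4]$ | $8/9$ | $<-0.046$ | $<-0.072$ |
| $[0.4,\ 0.9]$ | $1.22$ | $<-0.147$ | $<-0.130$ |
| $[0.9,\ 1.25]$ | $2.3$ | $<-0.669$ | $<-0.679$ |

*Table 2: Endpoint values of $\Gamma_\alpha$.*

In the first range, (11) gives
$$E[\Psi_{3/5}(s)]\le\tfrac9{80}\big(\tfrac89M-0.046\big)\le M/10-0.005,$$
which is Lemma 7 with $T=3/5$.

In the other two ranges, $M<1/2$ gives $6E[s_+^2]\le1.22M-0.129$. Lemma 5 gives $\frac12E[(s-\frac67)_+]\le M/384$. By (11),
$$E[\Psi_{4/9}(s)]\le\frac{1.22M-0.129}{14}+\frac M{384}\le\frac{13}{144}M-0.009,$$
which is Lemma 7 with $T=4/9$. $\square$
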